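\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Deterministic Approaches to Estimate the Von Neumann Entropy of Density Matrices: Explicit Sketches and Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast algorithms for the von Neumann entropy of a general $n\times n$ density matrix use random probes or random projections. We determine how much of the matrix must be examined when no randomness is allowed: for relative error $\eps$, the answer is $n^{2/(1+\eps)\pm o(1)}$ numbers. We present two deterministic algorithms that attain this exponent with no assumption on the rank, the condition number, or the size of the entropy. The first applies one explicit linear sketch to every input, and the second reads only entries of the matrix. The matching lower bound holds even for arbitrary, adaptively chosen linear measurements. The main tool is a randomness extractor that is secure against quantum side information. The same construction gives, for every fixed $\gamma>0$, an explicit set of $n^{1+\gamma}k$ linear measurements from which every approximately rank-$k$ matrix can be stably recovered.
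\end{abstract}

\section{Introduction}

The state of an $n$-dimensional quantum system is described by a \textit{density matrix}, a Hermitian positive semidefinite matrix $R\in\mathbb{C}^{n\times n}$ of trace one. Its eigenvalues $p_1\ge\dots\ge p_n$ form a probability distribution, and its \textit{von Neumann entropy} is
\[
\HH(R)=-\sum_{i=1}^n p_i\ln p_i ,\qquad 0\ln 0=0 .
\]

Kontopoulou, Dexter, Szpankowski, Grama and Drineas~\cite{KDSGD} gave three randomized algorithms that estimate $\HH(R)$ without diagonalizing $R$. Two use trace estimators and need a lower bound on $p_n$. The third uses a random projection, and needs low rank and, for relative error, a lower bound on the entropy. Their main open problem is to find out which assumptions are really needed for relative error, by removing them or by proving matching lower bounds.

We study this problem with the assumptions and the randomness both removed. It is not obvious that anything can then be saved, since a fixed projection with fewer than $n$ columns annihilates some density matrices altogether. Nevertheless, a polynomial saving over the $n^2$ entries is possible for every fixed accuracy, and we identify its exact exponent.

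\subsection{Background}\label{sec:background}

Write $R=\sum_i p_i\psi_i\psi_i^*$ with orthonormal $\psi_i$, and let $\tau=1-p_1$. Since $p_i\le p_1$ for all $i$ and $p_i\le\tau$ for $i\ge2$,
\begin{equation}\label{eq:Hlower}
\HH(R)\ge \ln(1/p_1)\ge\tau\qquad\text{and}\qquad \HH(R)\ge\tau\ln(1/\tau).
\end{equation}
We write $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|$ for the trace, Frobenius and spectral norms; for vectors, $\|\cdot\|$ is the Euclidean norm. For a positive semidefinite matrix $A$, let $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ be its eigenvalues, padded with zeros, and let
\[
S_j(A)=\sum_{i\le j}\lambda_i(A),\qquad T_j(A)=\tr A-S_j(A).
\]
By Ky Fan's principle~\cite{Bhatia}, $S_j(A)$ is the maximum of $\tr(PA)$ over orthogonal projectors $P$ of rank at most $j$. Thus $S_j$ is convex, subadditive and $\sqrt j$-Lipschitz in the Frobenius norm, and $T_j$ is concave. Both depend only on the non-zero eigenvalues.

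A \textit{linear measurement} of $R$ is a number $\tr(AR)$ with $A$ Hermitian. An entry of $R$ amounts to at most two measurements, and a matrix-vector product to at most $2n$. Running times count arithmetic operations. We charge $\OO(s^\omega)$ for the eigenvalues of an $s\times s$ Hermitian matrix, ignoring as usual the logarithmic dependence on the working precision. Here $\omega\le 3$ is any number larger than the exponent of matrix multiplication.

Throughout, $\eps,\gamma\in(0,1)$ are fixed, $n$ is sufficiently large in terms of them, and
\begin{equation}\label{eq:params}
\alpha=\frac{1-\eps}{1+\eps},\qquad \theta=\frac{\gamma}{10},\qquad \eta=\exp\left(-(\ln n)^{1/4}\right),\qquad \zeta=\frac{\eta}{400}.
\end{equation}
Note that $1+\alpha=2/(1+\eps)$. Also, $1/\eta=n^{o(1)}$ eventually exceeds every power of $\ln n$.

\subsection{Randomness extractors}

De, Portmann, Vidick and Renner~\cite[Section 5]{DPVR} proved that Trevisan's extractor~\cite{Trevisan} is a strong extractor against quantum side information. On $\ell$ input bits and with error $\zeta$, it has seed length $\OO(\log^3(\ell/\zeta))$ and entropy loss $\OO(\log(\ell/\zeta))$. We use the following matrix form of their result.

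\begin{lemma}\label{lem:ext}
There is an absolute constant $c>0$ such that the following holds. Let $m=2^\ell$, let $M\le m$ be a power of two, and let $0<\zeta<1/2$. There is a map $\mathrm{Ext}:[m]\times[D]\to[M]$, with $\log D=\OO(\log^3(\ell/\zeta))$ and computable in time polynomial in $\ell/\zeta$, with the following property. For every $K$ and all positive semidefinite $K\times K$ matrices $\sigma_1,\dots,\sigma_m$ satisfying
\[
\sum_x\tr\sigma_x=1\qquad\text{and}\qquad \max_x\|\sigma_x\|\le\frac{(\zeta/\ell)^c}{KM},
\]
we have
\[
\frac1D\sum_{y=1}^D\sum_{z=1}^M\Big\|\sum_{x:\,\mathrm{Ext}(x,y)=z}\sigma_x-\frac1M\sum_{x}\sigma_x\Big\|_1\le\zeta .
\]
\end{lemma}

To see the correspondence, consider the classical-quantum state $\sum_x e_xe_x^T\otimes\sigma_x$. The hypothesis says that $\sigma_x\preceq (\zeta/\ell)^cM^{-1}\cdot I/K$, so the conditional min-entropy of $x$ is at least $\log_2M+c\log_2(\ell/\zeta)$. The conclusion is the definition of a strong extractor with error $\zeta/2$. The case $M=1$ is trivial.

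\subsection{Our contributions}

Our \textit{first} result (Section~\ref{sec:sketch}) replaces the random projection of~\cite{KDSGD} by an explicit list of thin matrices $\Pi_t$. The algorithm sorts the eigenvalues of each small matrix $\Pi_t^TR\Pi_t$ and adds up the sorted lists. With a sketch of $n^{1+\gamma}k$ numbers, this approximates the first $k$ partial sums of the spectrum of \textit{every} density matrix. Taking $k$ close to $n^\alpha$ gives relative error $\eps$ for the entropy.

Our \textit{second} result (Section~\ref{sec:entries}) obtains the same guarantee from entries of $R$ alone. If $R$ has rank at most $r$, where $r=n$ is allowed, it reads $n^{1+\gamma}r^\alpha$ entries and runs in time $\OO(n^{1+\gamma}r^{\alpha(\omega-1)})$.

Our \textit{third} result (Section~\ref{sec:recovery}) shows that trace-norm minimization recovers every approximately rank-$k$ matrix from the sketch, also in the presence of noise. To our knowledge, this is the first explicit construction for stable low-rank recovery whose size is within a factor $n^\gamma$ of the optimal $\Theta(nk)$ for all $k$.

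Finally, in Section~\ref{sec:lower} we prove that every deterministic algorithm with relative error $\eps$ makes $\Omega(n^{2/(1+\eps)}/\ln^5n)$ linear measurements. So adaptivity and general observables do not improve the exponent. We also show that the dependence on $r$ in the second result is optimal.

\subsection{Prior work}

Randomized polynomial methods for the entropy appear in~\cite{Wihler,KDSGD}. Musco et al.~\cite{MNSUW} removed the dependence on the condition number at a polynomial cost in $n$, and~\cite{DS} gives faster solvers for their framework. The probing method of~\cite{BRS} is deterministic, but depends on sparsity and on the decay of the entries of $R\ln R$. Lower bounds for randomized non-adaptive algorithms are known for testing SVD entropy~\cite{BLWZ} and for sketching Schatten norms~\cite{Yang}.

The observation that a multiplicative approximation of an entropy only needs the large probabilities is due to Batu et al.~\cite{BDKR}. It was used for quantum algorithms in~\cite{GHS}. In a related direction,~\cite{OF} estimates a truncated entropy from a random kernel matrix.

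The closest deterministic result is that of Bhattacharjee et al.~\cite{BDMRSW}, who sample entries along an expander graph. For a density matrix with constant diagonal, $\OO(nk^2)$ entries give every eigenvalue to within $1/k$. At $k=n^\alpha$ this saves nothing unless $\eps>1/3$. Extractors let us pay $k$ in place of $k^2$.

Stable recovery of rank-$k$ matrices is possible from $\OO(nk)$ \textit{random} measurements~\cite{RFP,CP}, and similar results underlie compressed state tomography~\cite{GLFBE}. These results already imply that good fixed sketches \textit{exist} for entropies bounded away from zero, but they do not produce one. Forbes and Shpilka~\cite{FS} gave $\OO(nk)$ explicit measurements for matrices of rank at most $k$. Their algebraic decoder comes with no guarantee for approximately low-rank inputs.

Our construction borrows three ideas. Indyk~\cite{Indyk} used classical extractors for explicit recovery of sparse vectors. Indyk and Szarek~\cite{IS} used tensor powers to construct almost Euclidean subspaces. Following an uncertainty relation by an extractor is a standard step in quantum cryptography~\cite{DFRSS,BFW}. What we add is that the resulting sketch preserves the top of the spectrum, that concavity extends this to matrices of any rank, and that a rescaling gives relative error for arbitrarily small entropies.

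\section{An approach via explicit projection matrices}\label{sec:sketch}

The algorithm first applies an isometry that spreads the mass of $R$ over the diagonal. It then cuts the result into small principal blocks, using the partitions defined by the extractor.

\subsection{Algorithm and Main Theorem}

\begin{algorithm}[h!]
\begin{algorithmic}[1]
\STATE \textbf{INPUT}: $R$, a positive integer $k$, and $U\in\mathbb{R}^{m\times n}$ with $U^TU=I$ and $m=2^\ell\le n^2$.
\STATE Set $K=\lceil k/\zeta^2\rceil$. Let $M$ be the largest power of two that is at most $\dfrac{(\zeta/\ell)^c\,\zeta m}{2n^\theta(K+1)}$, or $M=1$ if there is none. Set $s=2m/M$.
\STATE Form the sets $B_{y,z}=\{x\in[m]:\mathrm{Ext}(x,y)=z\}$ from Lemma~\ref{lem:ext}. Split every set with more than $s$ elements into pieces of size at most $s$. Call the resulting sets $B_1,B_2,\dots$
\STATE Let $\Pi_t$ consist of the columns of $D^{-1/2}U^T$ indexed by $B_t$. Compute $R_t=\Pi_t^TR\Pi_t$.
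\STATE \textbf{OUTPUT}: $\tilde p_i=\sum_t\lambda_i(R_t)$ for all $i$, and $\widehat\HH(R)=(1+\eps)\sum_i\tilde p_i\ln(1/\tilde p_i)$.
\end{algorithmic}
\caption{Estimating the spectrum and the entropy via explicit projections.}\label{alg:main}
\end{algorithm}

We call the list of blocks $R_t$ the \textit{sketch} of $R$. For a rank bound $r\le n$, let
\[
k(r)=\big\lceil r^{\alpha+\sqrt\eta}/\eta\big\rceil=r^\alpha n^{o(1)} .
\]

\begin{theorem}\label{thm:sketch}
Run Algorithm~\ref{alg:main} with the matrix $U$ of Lemma~\ref{lem:flat} below. The matrices $\Pi_t$ depend only on $n$, $k$ and $\gamma$, and the sketch consists of at most $n^{1+\gamma}k$ linear measurements. For every density matrix $R$,
\begin{equation}\label{eq:main}
0\le\sum_{i=1}^j(\tilde p_i-p_i)\le\eta\,(1-p_1),\qquad j=1,\dots,k .
\end{equation}
If $R$ has rank at most $r$ and $k=k(r)$, then the sketch has size at most $n^{1+\gamma}r^\alpha$ and
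\begin{equation}\label{eq:rel}
\big|\widehat\HH(R)-\HH(R)\big|\le\eps\,\HH(R).
\end{equation}
The algorithm runs in time $\OO(n^{2+\gamma}+n^{1+\gamma}k^{\omega-1})$.
\end{theorem}

With $r=n$ there is no assumption on $R$, and the sketch has size $n^{2/(1+\eps)+\gamma}$. The sketch is linear and has no failure probability. It can therefore be maintained under a stream of updates to $R$, even if the updates depend on earlier outputs.

\subsection{A construction for the isometry}

Let $X$ be positive semidefinite and let $d_x=(UXU^T)_{xx}$. We say that $U$ \textit{flattens} $X$ if
\[
\sum_{x:\ d_x>n^\theta/m}d_x\le\zeta .
\]

\begin{lemma}\label{lem:flat}
There is an explicit isometry $U\in\mathbb{R}^{m\times n}$, with $m=\OO(n^{1+2\theta})$ a power of two, that flattens every positive semidefinite matrix of trace at most two. It can be applied to a vector in time $\OO(m\ln n)$.
\end{lemma}

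\begin{proof}
We take a tensor power of a matrix of constant size. Let $q=2+2\theta\le3$, let $b$ be a large integer depending only on $\theta$, and let $m_0$ be a power of two between $100b^{1+\theta}$ and $200b^{1+\theta}$. For an $m_0\times b$ standard Gaussian matrix $G$, the Chevet--Gordon inequality~\cite{Gordon} gives
\[
\EE\|G\|_{2\to q}\le\sqrt b+2m_0^{1/q}\le3m_0^{1/q}.
\]
The smallest singular value of $G$ is at least $\sqrt{m_0}/2$ with probability greater than $3/4$~\cite{DSz}. By Markov's inequality, some isometry $G(G^TG)^{-1/2}$ has $2\to q$ norm at most $12m_0^{1/q-1/2}$. Rational isometries are dense among all isometries, so a finite search, independent of $n$, finds one, $U_0$, with $\|U_0\|_{2\to q}\le13m_0^{1/q-1/2}$.

Let $h=\lceil\log_bn\rceil$ and $m=m_0^h$, and let $U$ consist of the first $n$ columns of $U_0^{\otimes h}$. Since $q\ge2$, Minkowski's inequality shows that the $2\to q$ norm is submultiplicative under tensor products. Hence $\|U\|_{2\to q}\le13^hm^{1/q-1/2}$.

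The numbers $d_x$ depend only on the real part of $X$. This is a non-negative combination, of total weight at most two, of matrices $vv^T$ with $v$ a real unit vector. By convexity, $\sum_xd_x^{1+\theta}\le4\cdot13^{3h}m^{-\theta}$, and therefore
\[
\sum_{x:\ d_x>n^\theta/m}d_x\le\Big(\frac{m}{n^\theta}\Big)^{\theta}\sum_xd_x^{1+\theta}\le4\cdot13^{3h}\,n^{-\theta^2}.
\]
Choose $b$ so large that $13^{3h}=\OO(n^{\theta^2/2})$ and $200^h=\OO(n^\theta)$. Then the right side is at most $\zeta$, and $m=\OO(n^{1+2\theta})$. Applying the $h$ tensor factors one at a time gives the running time.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sketch}}

To make the error proportional to $\tau$, we will magnify all eigenvalues except the first by $1/\tau$. The first lemma undoes this magnification.

\begin{lemma}\label{lem:perturb}
Let $A=\diag(p_1,B)$, where $B$ is a $K\times K$ density matrix, and let $\Lambda=\diag(1,\sqrt\tau I_K)$ with $\tau=1-p_1$. For every positive semidefinite $A'$ of the same size and every $1\le j\le K$,
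\[
T_j(\Lambda A'\Lambda)\ge T_j(\Lambda A\Lambda)-6\tau\|A'-A\|_1 .
\]
\end{lemma}

\begin{proof}
Let $\delta=\|A'-A\|_1$. Since $T_j(\Lambda A\Lambda)\le\tau$, we may assume $0<\delta<1/6$. Write $A'-A=\left(\begin{smallmatrix}a&v^*\\ v&C\end{smallmatrix}\right)$, so that $|a|$, $\|v\|$ and $\|C\|_1$ are at most $\delta$. The matrix $\left(\begin{smallmatrix}\delta&v^*\\ v&vv^*/\delta\end{smallmatrix}\right)$ is positive semidefinite. Subtracting it gives
\[
A'-A\succeq-\diag(2\delta,E),\qquad E=|C|+vv^*/\delta,\qquad \tr E\le2\delta .
\]
Let $Q$ be an orthogonal projector of corank $j$ with $\tr(Q\Lambda A'\Lambda)=T_j(\Lambda A'\Lambda)$. Then
\[
T_j(\Lambda A'\Lambda)\ge\tr(Q\Lambda A\Lambda)-2\delta Q_{11}-2\delta\tau,\qquad \tr(Q\Lambda A\Lambda)\ge T_j(\Lambda A\Lambda).
\]
If $p_1\le1/2$, then $Q_{11}\le1\le2\tau$ and we are done. Otherwise $Q_{11}\le2\tr(Q\Lambda A\Lambda)$, so $T_j(\Lambda A'\Lambda)\ge(1-4\delta)T_j(\Lambda A\Lambda)-2\delta\tau$. The claim follows from $T_j(\Lambda A\Lambda)\le\tau$.
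\end{proof}

The next lemma is the main step. For $\tau>0$, define the magnified matrix
\[
R^\sharp=p_1\psi_1\psi_1^*+\Sigma,\qquad \Sigma=\frac1\tau\sum_{i\ge2}p_i\psi_i\psi_i^* .
\]
It has trace at most two and appears only in the analysis.

\begin{lemma}\label{lem:core}
In Algorithm~\ref{alg:main}, $\tilde p$ is a non-increasing probability vector that majorizes $p$. If $\tau=0$, or if $U$ flattens $R^\sharp$, then eqn.~\eqref{eq:main} holds.
\end{lemma}

\begin{proof}
For each $y$ the sets $B_{y,z}$ partition $[m]$, so $\sum_t\Pi_t\Pi_t^T=I$. The matrices $R^{1/2}\Pi_t\Pi_t^TR^{1/2}$ therefore sum to $R$, and they have the same non-zero eigenvalues as the $R_t$. Thus $\sum_i\tilde p_i=1$, and subadditivity gives $S_j(R)\le\sum_tS_j(R_t)$ for every $j$. This proves the first claim, and it settles the case $\tau=0$.

Now let $\tau>0$, fix $j\le k$, and define $F(X)=\sum_tT_j(\Pi_t^TX\Pi_t)$. It remains to prove that $F(R)\ge T_j(R)-\eta\tau$.

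\medskip\noindent\textit{Step 1: reduction to low rank.} Let $g_1,\dots,g_K$ be independent copies of $\sum_{i\ge2}\pm\sqrt{p_i/\tau}\,\psi_i$, with independent uniform signs. They are unit vectors orthogonal to $\psi_1$, and $\EE g_lg_l^*=\Sigma$. The density matrix
\[
R'=p_1\psi_1\psi_1^*+\frac\tau K\sum_{l=1}^Kg_lg_l^*
\]
satisfies $\EE R'=R$ and $\EE\|R'-R\|_F^2\le\tau^2/K$. Since $F$ is concave and $S_j$ is $\sqrt j$-Lipschitz,
\begin{equation}\label{eq:jensen}
F(R)\ge\EE F(R'),\qquad \EE T_j(R')\ge T_j(R)-\tau\sqrt{k/K}\ge T_j(R)-\zeta\tau .
\end{equation}
Let $W$ be the $(K+1)\times n$ matrix with rows $\sqrt{p_1}\psi_1^*$ and $g_l^*/\sqrt K$. Then $A=WW^*$ has the form required by Lemma~\ref{lem:perturb}, and $R'=W^*\Lambda^2W$. Let $w_1,\dots,w_m$ be the columns of $WU^T$, and put $A_{y,z}=\sum_{x\in B_{y,z}}w_xw_x^*$. We have $A=\sum_xw_xw_x^*$ and $T_j(R')=T_j(\Lambda A\Lambda)\le\tau$.

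\medskip\noindent\textit{Step 2: the columns are short.} We have $\EE\|w_x\|^2=d_x$, where $d_x=(UR^\sharp U^T)_{xx}$. The fourth-moment bound for sums with random signs and the triangle inequality in $L^2$ give $\EE\|w_x\|^4\le3d_x^2$. Call $x$ \textit{long} if $\|w_x\|^2>n^\theta/(\zeta m)$, and let $\beta$ be the sum of $\|w_x\|^2$ over the long $x$. Since $U$ flattens $R^\sharp$,
\[
\EE\beta\le\zeta+\sum_{x:\ d_x\le n^\theta/m}3d_x^2\cdot\frac{\zeta m}{n^\theta}\le7\zeta .
\]

\medskip\noindent\textit{Step 3: applying the extractor.} We claim that, for every choice of the signs,
\begin{equation}\label{eq:extract}
e:=\frac1{DM}\sum_{y,z}\|MA_{y,z}-A\|_1\le2\zeta+8\beta .
\end{equation}
This is clear if $M=1$. It is also clear if $\beta>1/2$, because $e\le2\tr A\le4$. Otherwise, the columns that are not long have total squared norm $\mu\in[1/2,2]$. Set $\sigma_x=w_xw_x^*/\mu$ for these columns and $\sigma_x=0$ for the others. By the choice of $M$,
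\[
\|\sigma_x\|\le\frac{2n^\theta}{\zeta m}\le\frac{(\zeta/\ell)^c}{(K+1)M}.
\]
By Lemma~\ref{lem:ext}, these columns contribute at most $\mu\zeta\le2\zeta$ to $e$. The long columns contribute at most $2\beta$. This proves eqn.~\eqref{eq:extract}, and so $\EE e\le58\zeta$.

We also apply Lemma~\ref{lem:ext} to the scalars $\sigma_x=1/m$. A set with more than $s=2m/M$ elements contributes at least $1/(DM)$ to the sum in that lemma. So at most a $\zeta$ fraction of the sets $B_{y,z}$ are split. (None is split if $M=1$.)

\medskip\noindent\textit{Step 4: conclusion.} If $B_{y,z}$ is not split, the corresponding block of the sketch of $R'$ has the same non-zero eigenvalues as $D^{-1}\Lambda A_{y,z}\Lambda$. The other blocks contribute non-negative terms to $F(R')$. By Lemma~\ref{lem:perturb},
\[
F(R')\ge\frac1{DM}\sum_{B_{y,z}\text{ not split}}T_j\big(\Lambda(MA_{y,z})\Lambda\big)\ge(1-\zeta)T_j(R')-6\tau e\ge T_j(R')-\zeta\tau-6\tau e .
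\]
Taking expectations and using eqn.~\eqref{eq:jensen} gives $F(R)\ge T_j(R)-350\zeta\tau\ge T_j(R)-\eta\tau$.
\end{proof}

The last lemma passes from partial sums to the entropy.

\begin{lemma}\label{lem:entropy}
Let $R$ have rank at most $r$, and let $\tilde p$ be a non-increasing probability vector that majorizes $p$ and satisfies eqn.~\eqref{eq:main} with $k=k(r)$. Then $\tilde H=\sum_i\tilde p_i\ln(1/\tilde p_i)$ satisfies $\alpha\HH(R)\le\tilde H\le\HH(R)$.
\end{lemma}

\begin{proof}
The upper bound is the Schur concavity of the entropy. For the lower bound we may assume $\tau>0$. Let $a=\alpha+\sqrt\eta<1$ and $u_i=-\ln\max\{\tilde p_i,\tau/k\}$. The sequence $u_i$ is non-decreasing and lies in $[0,\ln(k/\tau)]$. It is constant for $i>k$, because $\tilde p_{k+1}\le(1-\tilde p_1)/k\le\tau/k$. Summation by parts and eqn.~\eqref{eq:main} give
\[
\sum_ip_iu_i-\tilde H\le\sum_i(p_i-\tilde p_i)u_i=\sum_{j=1}^k(u_{j+1}-u_j)\sum_{i\le j}(\tilde p_i-p_i)\le\eta\tau\ln\frac k\tau .
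\]
Next we use $\ln x\le x-1$ and H\"older's inequality $\sum_ip_i^{1-a}\le r^a$:
\[
a\HH(R)-\sum_ip_iu_i=\sum_{p_i>0}p_i\ln\frac{\max\{\tilde p_i,\tau/k\}}{p_i^a}\le\sum_ip_i^{1-a}\Big(\tilde p_i+\frac\tau k\Big)-1\le\frac{\tau r^a}{k}\le\eta\tau .
\]
Adding the two bounds and using eqn.~\eqref{eq:Hlower} yields $\tilde H\ge\big(a-\eta(2+\ln k)\big)\HH(R)$. For large $n$ we have $\eta(2+\ln k)\le\sqrt\eta$.
\end{proof}

We can now prove Theorem~\ref{thm:sketch}. The matrix $U$ of Lemma~\ref{lem:flat} flattens $R^\sharp$ for every $R$, so Lemma~\ref{lem:core} gives eqn.~\eqref{eq:main}. Since $(1+\eps)\alpha=1-\eps$, Lemma~\ref{lem:entropy} gives eqn.~\eqref{eq:rel}.

For the costs, note that $D=\exp(\OO((\ln n)^{3/4}))=n^{o(1)}$, $s\le kn^{\theta+o(1)}$ and $\sum_t|B_t|=Dm$. The sketch consists of $\sum_t|B_t|^2\le Dms\le kn^{1+3\theta+o(1)}$ real numbers. Listing the sets takes time $mn^{o(1)}$, and forming $URU^T$ takes time $\OO(m^2\ln n)$. The eigenvalues of the blocks take time $\OO(Dms^{\omega-1})\le k^{\omega-1}n^{1+4\theta+o(1)}$. \qed

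\section{An approach via principal submatrices}\label{sec:entries}

The isometry of Lemma~\ref{lem:flat} mixes all coordinates, so computing its sketch from a stored matrix means reading all of $R$. We now use an isometry that only duplicates coordinates. Every block is then a rescaled principal submatrix of $R$, possibly with repeated indices.

\subsection{Algorithm and Main Theorem}

For indices with $R_{ii},R_{jj}>0$, let $\rho(i,j)=1-|R_{ij}|^2/(R_{ii}R_{jj})$. Steps 2 and 3 of Algorithm~\ref{alg:entries} follow the divide-and-conquer clustering scheme of Guha et al.~\cite{Guha}.

\begin{algorithm}[h!]
\begin{algorithmic}[1]
\STATE \textbf{INPUT}: access to the entries of $R$, and a rank bound $r\le n$.
\STATE Make every index $i$ with $R_{ii}>0$ a candidate, with weight $c_i=R_{ii}$.
\STATE Repeat $h=\lceil1/\theta\rceil$ times: divide the candidates into as few groups of size at most $\lceil n^\theta\rceil$ as possible. In each group keep only the member $j$ that minimizes the sum of $c_i\rho(i,j)$ over the group, and give it the total weight of the group.
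\STATE Let $j$ be the remaining candidate. Set $f_i=R_{ii}-|R_{ij}|^2/R_{jj}$ and $f=\sum_if_i$. If $f=0$, return $0$.
\STATE Set $\pi_i=\frac12(R_{ii}+f_i/f)$ and $m_i=1+\lfloor n\pi_i\rfloor$. Let $U$ have $m_i$ rows equal to $e_i^T/\sqrt{m_i}$ for each $i$. Add zero rows until the number $m$ of rows is the power of two in $[2n,4n)$.
\STATE \textbf{OUTPUT}: the estimate $\widehat\HH(R)$ of Algorithm~\ref{alg:main} with this $U$ and $k=k(r)$.
\end{algorithmic}
\caption{Estimating the entropy from few entries.}\label{alg:entries}
\end{algorithm}

\begin{theorem}\label{thm:entries}
For every density matrix $R$ of rank at most $r$, the output of Algorithm~\ref{alg:entries} satisfies $|\widehat\HH(R)-\HH(R)|\le\eps\HH(R)$. The algorithm reads at most $n^{1+\gamma}r^\alpha$ entries and runs in time $\OO(n^{1+\gamma}r^{\alpha(\omega-1)})$.
\end{theorem}

Take $r=n$ and $\gamma$ small. For every $\eps$, the algorithm then reads a polynomially small fraction of the matrix and is polynomially faster than diagonalization. Its running time is $o(n^2)$ when $\alpha<1/(\omega-1)$.

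\subsection{Proof of Theorem~\ref{thm:entries}}

Let $v_i$ be the columns of $R^{1/2}$. For non-zero vectors $u,v$, let $d(u,v)$ be the sine of the angle between the lines they span. This is the spectral distance between the projectors onto these lines, so $d(u,v)^2\le2d(u,w)^2+2d(w,v)^2$. We have $\rho(i,j)=d(v_i,v_j)^2$, and
\[
R_{ii}\,d(v_i,\psi_1)^2=R_{ii}-p_1|(\psi_1)_i|^2 .
\]
The latter numbers sum to $\tau$, and they equal $\tau\Sigma_{ii}$ when $\tau>0$.

Let $\Phi=\sum_ic_i\,d(v_i,\psi_1)^2$, summed over the current candidates. Initially $\Phi=\tau$. Consider a group of total weight $c_G$ that contributes $\Phi_G$ to $\Phi$. The weighted average of $\sum_ic_i\rho(i,j)$ over its members $j$ is at most $4\Phi_G$, so the minimizer has cost at most $4\Phi_G$. For the minimizer $j$,
\[
c_G\,d(v_j,\psi_1)^2\le2\sum_ic_i\rho(i,j)+2\Phi_G\le10\Phi_G .
\]
Each round therefore multiplies $\Phi$ by at most ten, and the final candidate satisfies $d(v_j,\psi_1)^2\le10^h\tau$.

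Since $f_i=R_{ii}\,d(v_i,v_j)^2$, it follows that $f\le2\tau+2\cdot10^h\tau\le4\cdot10^h\tau$. If $f=0$, all the $v_i$ lie on one line and $\HH(R)=0$. Otherwise $\tau>0$ and $\tau\Sigma_{ii}\le2f_i+2\cdot10^h\tau R_{ii}$. Hence
\[
R^\sharp_{ii}\le R_{ii}+\Sigma_{ii}\le8\cdot10^h\,(R_{ii}+f_i/f)=16\cdot10^h\pi_i .
\]
This also holds when $R_{ii}=0$, since then $R^\sharp_{ii}=0$. The non-zero diagonal entries of $UR^\sharp U^T$ are the numbers $R^\sharp_{ii}/m_i\le16\cdot10^h/n\le n^\theta/m$. So $U$ flattens $R^\sharp$, and Lemmas~\ref{lem:core} and~\ref{lem:entropy} give the error bound.

Steps 2--5 take time $\OO(n^{1+\theta})$. Each entry of each block $R_t$ is a known multiple of one entry of $R$, so $URU^T$ is never formed. The remaining costs are those counted at the end of Section~\ref{sec:sketch}. \qed

\section{Recovering a matrix from its sketch}\label{sec:recovery}

Eqn.~\eqref{eq:main} concerns only eigenvalues. Because it holds for all inputs at once, it also forces the sketch to identify low-rank matrices. For a Hermitian matrix $X$, write $X_t=\Pi_t^TX\Pi_t$ with the matrices of Theorem~\ref{thm:sketch}. Recall that $T_k(|X|)$ is the trace-norm distance from $X$ to the matrices of rank at most $k$.

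\begin{theorem}\label{thm:recovery}
Let $k\le n$ be a power of two. Let $Z$ be any Hermitian matrix, and suppose we are given Hermitian matrices $Y_t$ with $\sum_t\|Z_t-Y_t\|_1\le\nu$. Let $\widehat Z$ have minimum trace norm among the Hermitian matrices with $\sum_t\|\widehat Z_t-Y_t\|_1\le\nu$. Then
\[
\|Z-\widehat Z\|_1\le3\,T_k(|Z|)+6\nu\log_2(2k).
\]
\end{theorem}

The decoder is a semidefinite program, and it uses at most $n^{1+\gamma}k$ explicit measurements. A general matrix $A$ is handled by applying the theorem to $\left(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right)$.

\begin{proof}
Let $X=Z-\widehat Z$, so that $\sum_t\|X_t\|_1\le2\nu$. Let $X_\pm=(|X|\pm X)/2$, $\phi(j)=S_j(|X|)$ and $\delta=\eta\|X\|_1+2\nu$. Apply the left inequality of eqn.~\eqref{eq:main} to $X_\pm$ and the right one to $|X|$, after normalizing their traces. For $0\le j\le k$ this gives
\begin{equation}\label{eq:half}
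2S_j(X_\pm)\le\sum_tS_j\big(2(X_\pm)_t\big)\le\sum_tS_j\big(\Pi_t^T|X|\Pi_t\big)+2\nu\le\phi(j)+\delta .
\end{equation}
The non-zero eigenvalues of $|X|$ are those of $X_+$ together with those of $X_-$. In particular $\phi(1)=\max_\pm S_1(X_\pm)$, so eqn.~\eqref{eq:half} gives $\phi(1)\le\delta$. If $2j\le k$, there are $a+b=2j$ with $\phi(2j)=S_a(X_+)+S_b(X_-)$. By eqn.~\eqref{eq:half} and the concavity of $\phi$,
\[
\phi(2j)\le\tfrac12\big(\phi(a)+\phi(b)\big)+\delta\le\phi(j)+\delta .
\]
Hence $\phi(k)\le\delta\log_2(2k)$.

The rest is the usual null-space argument~\cite{OMFH}. By minimality and Mirsky's inequality for singular values~\cite{Bhatia},
\[
\|Z\|_1\ge\|Z-X\|_1\ge\sum_i\big|\lambda_i(|Z|)-\lambda_i(|X|)\big|\ge S_k(|Z|)-\phi(k)+T_k(|X|)-T_k(|Z|).
\]
Rearranging gives $\|X\|_1\le2T_k(|Z|)+2\phi(k)$. Substituting the bound on $\phi(k)$ and using $2\eta\log_2(2k)\le1/3$ completes the proof.
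\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Main Theorems}

The first theorem says that a short list of measurements cannot certify that the maximally mixed state $I/n$ has large entropy.

\begin{theorem}\label{thm:lower}
For any $N\ge n$ Hermitian matrices $A_1,\dots,A_N$, there is a real density matrix $R$ with $\tr(A_iR)=\tr(A_i)/n$ for all $i$ and
\[
\HH(R)\le\ln(N/n)+5\ln\ln n+\OO(1).
\]
Consequently, every deterministic algorithm that estimates the entropy of all real density matrices to relative error $\eps$ makes $\Omega(n^{2/(1+\eps)}/\ln^5n)$ linear measurements, even if it chooses them adaptively.
\end{theorem}

For comparison, the rank bound of Barvinok and Pataki~\cite{Barvinok,Pataki} gives only $\HH(R)\le\frac12\ln N+\OO(1)$, and hence the smaller exponent $2\alpha$. The second theorem treats the dependence on the rank.

\begin{theorem}\label{thm:lowerrank}
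Let $r\le n$ be sufficiently large in terms of $\eps$. Every deterministic algorithm that estimates the entropy of all real density matrices of rank at most $r$ to relative error $\eps$ from their entries reads $\Omega(nr^\alpha/\ln r)$ entries.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:lower}}

We replace most of $I/n$ by a random matrix of low rank, and then correct the measured values. The correction must be small in the spectral norm. To ensure this, we first reduce the weight of the directions on which the measurements concentrate. This step is a matrix analogue of the coherence-reducing reweighting of Cohen et al.~\cite{CLMMPS}.

Take real parts of the $A_i$, add $I$ to the list, and pass to a basis of the span. We may thus assume that $A_1,\dots,A_{N'}$, with $N'\le N+1$, are real symmetric, orthonormal in the trace inner product, and contain $I$ in their span. For a large absolute constant $c_0$, set
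\[
\beta=\frac1{\ln n},\qquad L=\frac{2(N+1)}{\beta n},\qquad \kappa=\frac{\beta^2}{100N'},\qquad d=\Big\lceil\frac{c_0L\ln^2n}{\beta^2}\Big\rceil=\OO\Big(\frac Nn\ln^5n\Big).
\]
If $d\ge n$, we can take $R=I/n$. So assume $d<n$.

\medskip\noindent\textit{Step 1: reweighting.} For a positive definite $B$, let $\Gamma(B)$ be the Gram matrix with entries $\tr(BA_iBA_j)$. Consider the function
\[
L(\ln\det B-\tr B)-\ln\det(\Gamma(B)+\kappa I).
\]
It tends to $-\infty$ when an eigenvalue of $B$ tends to zero or to infinity, so it has a maximizer $B$. After an orthogonal change of the basis $A_i$, we have $\Gamma(B)=\diag(\mu_1,\dots,\mu_{N'})$. Let
\[
F_i=\frac{B^{1/2}A_iB^{1/2}}{\sqrt{\mu_i+\kappa}},\qquad C=\sum_iF_i^2 .
\]
The $F_i$ are pairwise orthogonal, with $\|F_i\|_F^2=\mu_i/(\mu_i+\kappa)\le1$. For symmetric $H$, the derivative of our function in the direction $B^{1/2}HB^{1/2}$ is $\tr\big(H(L(I-B)-2C)\big)$. It vanishes for all $H$, so $B=I-2C/L$. Therefore
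\begin{equation}\label{eq:reweight}
B\preceq I,\qquad\|C\|\le L/2,\qquad\tr B\ge n-2N'/L\ge(1-\beta)n .
\end{equation}

\medskip\noindent\textit{Step 2: the correction is small.} Let $G$ be an $n\times d$ standard Gaussian matrix. Define
\[
W=GG^T/d,\qquad\mathcal P(X)=\sum_i\tr(F_iX)F_i,\qquad E=\mathcal P(W-I).
\]
We use the following bound~\cite[Theorem 4.1.1]{Tropp}: a $d_1\times d_2$ matrix $Z$ with centered, jointly Gaussian entries satisfies
\begin{equation}\label{eq:gauss}
\EE\|Z\|\le\sqrt{2\max\{\|\EE ZZ^T\|,\|\EE Z^TZ\|\}\ln(d_1+d_2)} .
\end{equation}
Let $G'$ be an independent copy of $G$. Then $GG^T-G'G'^T=G_1G_2^T+G_2G_1^T$, where $G_{1,2}=(G\pm G')/\sqrt2$ are independent standard Gaussian matrices. By Jensen's inequality,
\[
\EE\|E\|\le\frac2d\,\EE\|\mathcal P(G_1G_2^T)\| .
\]
Condition on the columns $v_1,\dots,v_d$ of $G_2$. The symmetric Gaussian matrix $\mathcal P(G_1G_2^T)$ then has expected square
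\[
\sum_l\sum_{i,j}(v_l^TF_iF_jv_l)\,F_iF_j=Y^TY,
\]
where $Y$ is obtained by stacking the $n^2\times n$ matrices $\sum_iF_i\otimes(F_iv_l)$ for $l=1,\dots,d$. The matrix $Y$ is itself Gaussian, with
\[
\EE Y^TY=d\sum_i\|F_i\|_F^2F_i^2\preceq dC,\qquad \EE YY^T=I_d\otimes\Big(\sum_iF_i\otimes F_i\Big)^2 .
\]
Since $\pm2F_i\otimes F_i\preceq F_i^2\otimes I+I\otimes F_i^2$, we have $\|\sum_iF_i\otimes F_i\|\le\|C\|$. As $d\ge L$, both expectations have norm at most $dL$. Applying eqn.~\eqref{eq:gauss} twice gives $\EE\|E\|=\OO(\sqrt{L/d}\,\ln n)\le\beta/10$, provided that $c_0$ is large enough.

The regularization by $\kappa$ leaves small residuals
\[
e_i=\tr\big(A_iB^{1/2}(W-I-E)B^{1/2}\big)=\frac{\kappa}{\sqrt{\mu_i+\kappa}}\tr\big(F_i(W-I)\big).
\]
They satisfy $\EE e_i^2\le2\kappa/d\le\kappa$. So $E'=\sum_ie_iA_i$ has $\EE\|E'\|_F^2\le\beta^2/100$. Also, $\tr(BW)$ has mean $\tr B$ and variance at most $2n$. By the Markov and Chebyshev inequalities, we can fix $G$ such that
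\[
\|E\|\le\beta/2,\qquad\|E'\|\le\beta/2,\qquad\tr(BW)\ge(1-2\beta)n .
\]

\medskip\noindent\textit{Step 3: the density matrix.} Define
\[
nR=I+(1-\beta)\Big(B^{1/2}(W-I-E)B^{1/2}-E'\Big).
\]
The matrix in parentheses is orthogonal to every $A_i$. So $R$ has the required measurements, and in particular trace one. Let $R_0=(1-\beta)B^{1/2}WB^{1/2}/n$. By eqn.~\eqref{eq:reweight},
\[
n(R-R_0)\succeq(\beta-\|E\|-\|E'\|)I\succeq0 .
\]
Thus $R$ is a mixture of two density matrices, the first of which has rank at most $d$ and weight $\tr R_0\ge1-3\beta$. The entropy of a mixture of two states exceeds the weighted average of their entropies by at most $\ln2$~\cite[Theorem 11.10]{NC}. Hence
\[
\HH(R)\le\ln d+3\beta\ln n+\ln2=\ln(N/n)+5\ln\ln n+\OO(1).
\]

For the last claim, run the algorithm on $I/n$ and let $A_1,\dots,A_N$ be its measurements, padded so that $N\ge n$. It behaves identically on $R$. Its output is correct for both inputs, so $(1-\eps)\ln n\le(1+\eps)\HH(R)$. This gives $N=\Omega(n^{1+\alpha}/\ln^5n)$. \qed

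\subsection{Proof of Theorem~\ref{thm:lowerrank}}

A coloring of $[n]$ defines a density matrix, with $R_{ij}=1/n$ if $i$ and $j$ have the same color and $R_{ij}=0$ otherwise. Its non-zero eigenvalues are the frequencies of the colors. Let $s$ be the largest integer with $2s+1<(r/9)^\alpha$.

We answer the queries as follows. Diagonal entries equal $1/n$. An off-diagonal entry equals $1/n$ if both indices have already been given the same color, and zero otherwise. Once an index has appeared in $s$ off-diagonal queries, we give it one of $s+1$ reserved colors, avoiding the colors of the indices with which it has been queried.

Suppose that the algorithm stops after at most $ns/(2\ln r)$ queries. Then at most $n/\ln r$ indices have been colored. Each remaining index has appeared in fewer than $s$ off-diagonal queries. We can therefore color the remaining indices greedily with $s$ new colors, consistently with all answers. The resulting matrix has rank at most $2s+1$ and entropy less than $\alpha\ln(r/9)$.

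Now split the classes of the new colors into as few pieces as possible, each of size at most $\lceil2n/r\rceil\le3n/r$. This adds at most $r/2$ colors and changes no answer. The second matrix has rank at most $r$ and entropy at least $(1-1/\ln r)\ln(r/3)\ge\ln(r/9)$. No output has relative error $\eps$ for both matrices. \qed

\section{Conclusions and open problems}

Relative-error estimation of the von Neumann entropy from $n^{2-\Omega(1)}$ numbers needs neither spectral assumptions nor randomness. For deterministic algorithms the optimal exponent is $2/(1+\eps)$. It is the same for entries, for a fixed linear sketch, and for adaptive linear measurements.

Our results are asymptotic. The factors absorbed in $n^\gamma$ are large, and we do not claim that the algorithms are practical. It would be interesting to reduce these factors to powers of $\ln n$.

We have determined the exponent for the number of measurements, but not for the running time. The time of Algorithm~\ref{alg:entries} matches our lower bound only if the exponent of matrix multiplication is two. The main open problem is whether a deterministic algorithm can achieve every fixed relative error in time $n^{2+o(1)}$.

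\end{document}
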